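# A Tight Bound on the Advantage of Eligibility Traces under Per-State 1/n Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** ATD(λ) is an approximation of online TD(λ), due to Garcia and Serre, that makes a constant number of updates per transition. We determine how much efficiency it can lose when $\lambda\in[0,1]$ and the stepsizes $\alpha(s)/n$ are chosen optimally for both algorithms. The setting is tabular, with temporal difference noise of equal variance in all states, and the criterion is the asymptotic variance of the last iterate, weighted by the invariant distribution. Let $H=1/(1-\gamma)$. We show that on every finite ergodic chain, stepsizes computed from the transition matrix bring even TD(0) within a factor $O(\log^2 2H)$ of the best TD(λ). We then construct chains on which every ATD(λ) loses a factor $\Omega(\log^2H)$, and on which stepsizes inversely proportional to the visit frequencies lose $\Omega(\sqrt H)$.

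## 1 INTRODUCTION

TD(λ) [15] evaluates a policy by spreading each temporal difference error over the recently visited states. Garcia and Serre [8] asked what these multiple updates contribute to its efficiency. They replaced the past part of the trace by its mean and obtained ATD(λ), which they expected to match TD(λ) at the cost of TD(0).

They also posed the problem of optimizing λ together with a separate stepsize for each state. Finding the global problem too complex, they compared a few choices through a surrogate criterion. They retained the stepsize $1/(n\mu(s))$, where μ is the invariant distribution.

Related analyses include error curves for given chains [14], learning rates in finite horizon [7], and the variance of multistep returns [4]. Devraj and Meyn [5, 6] showed that such stepsizes can lose the $1/n$ rate, and that a multiplier of order $H=1/(1-\gamma)$ restores it. Corrections of rank one, like that of ATD(λ), or of higher rank reduce the dependence on $H$ when the chain has a spectral gap [6, 11, 13]. Averaging [12] and dense gain matrices [5] reach the optimal covariance, but lie outside the family of [8]. We know of no bound comparing TD(λ) with ATD(λ), or with TD(0), when all the stepsizes are optimized.

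In this paper we settle that comparison in the worst case, for stepsizes $\alpha(s)/n$ and for the asymptotic variance under noise of constant variance (section 2). There are two main results. The first is that traces gain at most a factor $O(\log^2 2H)$ over TD(0), whatever the size of the chain and without reversibility. To prove it, we bound the variance of every TD(λ) from below by a convex criterion (section 3), and then build stepsizes for TD(0) that nearly attain this criterion (section 4). The second is a matching lower bound for all of ATD(λ) (section 5). In that example all states are equivalent, yet giving them equal stepsizes is worse than optimal by a factor $\Omega(\sqrt H/\log^2H)$.

## 2 THE ALGORITHMS AND THEIR ASYMPTOTIC VARIANCE

A fixed policy π defines an irreducible aperiodic matrix $P$ on a set $S$ of $n_S$ states. Let μ be its invariant distribution and $P^*$ the matrix whose rows all equal μ. Let $0<\gamma<1$, $0\le\lambda\le1$ and $\beta=\gamma\lambda$. Both algorithms have the form

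$$V_{n+1}(s)=V_n(s)+\frac{\alpha(s)}{n}\,z_n(s)\,d_n,\qquad d_n=r_n+\gamma V_n(s_{n+1})-V_n(s_n),$$

with $\alpha(s)>0$. TD(λ) uses $z_n(s)=\beta z_{n-1}(s)+1_{s=s_n}$. ATD(λ) uses $z_n(s)=\chi\mu(s)+1_{s=s_n}$, where $\chi=\beta/(1-\beta)$. For $\lambda=0$ both are TD(0). We describe the stepsizes by the *clock*

$$t(s)=\frac1{\alpha(s)\mu(s)}.$$

The choice of [8] is $t\equiv1$.

A function on $S$ that appears in a matrix expression stands for a diagonal matrix, and $\mathbf 1$ is the vector of ones. Matrices act on $L^2(\mu)$, with adjoint $G^\dagger$ and operator norm $\|G\|$. In the natural orthonormal basis, $G$ has entries $\tilde G(x,y)=\sqrt{\mu(x)/\mu(y)}\,G(x,y)$. Its Hilbert–Schmidt norm is given by $\|G\|_2^2=\sum_{x,y}|\tilde G(x,y)|^2$. The sign $\le$ is entrywise, $\preceq$ is the semidefinite order, and $\lesssim$ hides an absolute constant.

At $V^\pi$, the errors $d_n$ are martingale differences. **We assume that their conditional variance is 1 in every state.** The asymptotic covariance increases with these variances, so this is the worst case among variances bounded by 1.

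In the stationary regime, define $Z$ and the self-adjoint matrix $N$ by

$$E[z_n(x)f(s_n)]=\mu(x)(Zf)(x),\qquad E\Big[\big(\textstyle\sum_xz_n(x)f(x)\big)^2\Big]=\langle f,Nf\rangle_\mu .$$

Direct computation gives

$$\text{TD}(\lambda):\ \ Z=(I-\beta P)^{-1},\ \ N=\frac{Z+Z^\dagger-I}{1-\beta^2};\qquad\quad \text{ATD}(\lambda):\ \ Z=I+\chi P^*,\ \ N=Z^2 .$$

Put $L=I-\gamma P$ and $B=t^{-1}ZL$. The mean field is $-B(V-V^\pi)$ and the noise covariance is $t^{-1}Nt^{-1}$. If all eigenvalues of $B$ have real part greater than $1/2$, the ODE method [1] gives $\sqrt n(V_n-V^\pi)$ an asymptotic covariance whose trace in $L^2(\mu)$ is

$$\mathcal E=\int_0^\infty e^{\tau}\,\|\Phi(\tau)N^{1/2}\|_2^2\,d\tau,\qquad \Phi(\tau)=e^{-\tau B}t^{-1}. \tag{1}$$

Otherwise we set $\mathcal E=\infty$. All our statements concern this quantity, which we write $\mathcal E_{TD}(\lambda,t)$ or $\mathcal E_{ATD}(\lambda,t)$.

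The Laplace transform of Φ is $\hat\Phi(u)=(ut+ZL)^{-1}$. The Cauchy–Schwarz inequality and Hilbert's inequality $\iint\frac{g(\tau)g(\sigma)}{\tau+\sigma}\le\pi\int g^2$ on $(0,\infty)$ [9] give

$$\|\hat\Phi(u)N^{1/2}\|_2^2\le\frac{\mathcal E}{1+2u}\quad(u>-\tfrac12),\qquad \int_0^\infty\|\hat\Phi(u)N^{1/2}\|_2^2\,du\le\pi\,\mathcal E. \tag{2}$$

## 3 A CONVEX CRITERION FOR TD(λ)

This section bounds the variance of TD(λ) from below by a quantity in which the trace no longer appears.

### 3.1 Green matrices

For $X\subseteq S$ and a function $v$ with $v>-1$ outside $X$, define

$$G^X[v](x,y)=\sum\ \prod_{i=1}^k\gamma P(x_{i-1},x_i)\ \prod_{i=0}^k\frac1{1+v(x_i)} .$$

The sum runs over all paths $x=x_0,\dots,x_k=y$, $k\ge0$, that avoid $X$. We omit $X$ when it is empty. Each entry decreases with $v$ and $X$. Each entry is also convex in $v$, because every term is log-convex.

The sum is defined and finite exactly when the restriction of $L+v$ to $S\setminus X$ has a nonnegative inverse, and it then equals that inverse [2]. This holds whenever $v\ge0$. In that case $G=G^X[v]$ satisfies $G+G^\dagger=G(L+L^\dagger+2v)G^\dagger$, and the same identity with $G$ and $G^\dagger$ exchanged. Since $\|P\|\le1$, we have $L+L^\dagger\succeq0$, and so

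$$GvG^\dagger\preceq\tfrac12(G+G^\dagger),\qquad G^\dagger vG\preceq\tfrac12(G+G^\dagger). \tag{3}$$

**Proposition 1** *(lowering the potential)*
Let $v\ge\kappa>0$ and $G=G^X[v]$. Suppose that $G\kappa\mathbf 1\le\rho$ and $a\sqrt\rho<1$ for constants $\rho,a>0$. Then $G^X[v-a\kappa]$ is finite and

$$\|G^X[v-a\kappa]\|_2\le\Big(1+\frac{a}{1-a\sqrt\rho}\Big)\|G\|_2 .$$

**Proof:** Work on $S\setminus X$. There $(L^\dagger+v)\mathbf 1\ge\kappa\mathbf 1$, so $G^\dagger\kappa\mathbf 1\le1$. The Schur test with the vector $\sqrt{\kappa\mu}$ then shows that $K=\kappa^{1/2}G\kappa^{1/2}$ has norm at most $\sqrt\rho$. Hence

$$G+a\,G\kappa^{1/2}\Big(\sum_{k\ge0}(aK)^k\Big)\kappa^{1/2}G$$

converges, is nonnegative, and inverts $L+v-a\kappa$. By (3), the Schatten 4-norm satisfies $\|G\kappa^{1/2}\|_4^2=\|G\kappa G^\dagger\|_2\le\|G\|_2$, and likewise $\|\kappa^{1/2}G\|_4^2\le\|G\|_2$. Hölder's inequality for Schatten norms completes the proof. □

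### 3.2 Removing the trace

For a function $b\ge1/(4H)$, define

$$\mathcal C(b)=\|G[-b]\|_2^2+\int_0^\infty\|G[ub]\|_2^2\,du ,$$

with $\mathcal C(b)=\infty$ if $G[-b]$ is undefined or infinite. This is a convex function of $b$.

**Proposition 2** *(lower bound for TD(λ))*
Let $h=1/(1-\gamma\lambda)$ and suppose that $\mathcal E=\mathcal E_{TD}(\lambda,t)$ is finite. Then $b=\frac18\big((1-\lambda)t+2/H\big)$ satisfies

$$\mathcal C(b)\lesssim\log(2h)\;\mathcal E .$$

**Proof:** We have $ZL=I-(\gamma-\beta)ZP$, so $-B+t^{-1}\ge0$. Therefore $\Phi(\tau)\ge0$ and

$$\Phi(\tau)(x,x)\ge e^{-\tau/t(x)}/t(x). \tag{4}$$

Since $e^{\tau/2}\Phi(\tau)\to0$, it follows that $t<2$. Consequently $8b\ge(2-\lambda-\gamma)t\ge t/h$. Also

$$N=\frac{Z(I-\beta^2PP^\dagger)Z^\dagger}{1-\beta^2}\succeq ZZ^\dagger,$$

so (2) remains true with $Z$ in place of $N^{1/2}$.

For $u\ge-1/4$ we have

$$\hat\Phi(u)Z=\big(L+(I-\beta P)ut\big)^{-1}=\frac1{1+ut}\Big(I-\gamma P\,\frac{1+\lambda ut}{1+ut}\Big)^{-1}.$$

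The last inverse is nonnegative, so it equals its Neumann series. Moreover $(1+\lambda ut)(1+(1-\lambda)ut)\ge1+ut$. Comparing the series path by path gives

$$(\hat\Phi(u)Z)(x,y)\ \ge\ \frac{G[(1-\lambda)ut](x,y)}{\max\{1,\,1+ut(x)\}}. \tag{5}$$

*The first term of $\mathcal C(b)$.* Let $G'=G[-(1-\lambda)t/4]$. By (5) and (2) at $u=-1/4$, we have $\|G'\|_2^2\le2\mathcal E$. Since $\|L^{-1}\|\le H$,

$$\|G[-1/(2H)]\|_2\le2\|L^{-1}\|_2\le2\|G'\|_2 .$$

The function $-b$ is the average of $-(1-\lambda)t/4$ and $-1/(2H)$. Convexity gives $\|G[-b]\|_2^2\lesssim\mathcal E$.

*The integral.* Fix $u>0$. Put $G=G[8ub]$ and $D=\{x:ut(x)>1\}$, and denote principal submatrices by subscripts.

A positive semidefinite matrix $W=FF^\dagger$ satisfies $\|W\|_2\le\|W_D\|_2+\|W_{S\setminus D}\|_2$. To see this, split $F^\dagger F$ into two terms according to the rows of $F$. Taking $W=G+G^\dagger\ge G\ge0$ yields

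$$\|G\|_2\le2\|G_D\|_2+2\|G_{S\setminus D}\|_2 .$$

By (5), $\|G_{S\setminus D}\|_2\le2\|\hat\Phi(u)Z\|_2$. By (2), the square of this term has integral $O(\mathcal E)$.

For the other term, the diagonal entries of (3) and the bound $8b\ge t/h$ give

$$\sum_yt(y)\tilde G(x,y)^2\le\frac hu\,G(x,x),\qquad\sum_yt(y)\tilde G(y,x)^2\le\frac hu\,G(x,x). \tag{6}$$

Charge each pair of states of $D$ to the one with the smaller $t$. This gives

$$\|G_D\|_2^2\le2\sum_{x\in D}\frac{h\,G(x,x)}{u\,t(x)} .$$

Let $g_x=G[(1-\lambda)t/t(x)](x,x)$, which is at least $1/2$. For $u\ge1/t(x)$ we have $G(x,x)\le g_x$. The term $y=x$ of (6) also gives $G(x,x)\le h/(ut(x))$. We use the first bound up to $u=h/t(x)$ and the second beyond it:

$$\int_0^\infty\|G_D\|_2^2\,du\le2(2+\log h)\sum_x\frac{h\,g_x}{t(x)}. \tag{7}$$

It remains to bound this sum. Let $0\le u\le1/t(x)$. Then $\hat\Phi(u)(x,x)\ge1/2$ by (4), and $(\hat\Phi(u)Z)(x,x)\ge g_x/2$ by (5). All the matrices involved are nonnegative, and $N\ge hZ/2$ entrywise. Hence

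$$\big(\hat\Phi(u)N\hat\Phi(u)^\dagger\big)(x,x)\ge\big(\hat\Phi(u)N\big)(x,x)\;\hat\Phi(u)(x,x)\ge hg_x/8 .$$

Integrate over $[0,1/t(x)]$ and sum over $x$. By (2), the sum in (7) is at most $8\pi\mathcal E$. □

## 4 OPTIMIZING THE STEPSIZES OF TD(0)

For TD(0), $N=I$ and Φ has a probabilistic meaning. Consider a walk that waits at $x$ for an exponential time of mean $t(x)$, then moves according to $P$ with probability γ and dies otherwise. Its transition function is $t(y)\Phi(\tau)(x,y)$.

Along a nearly deterministic path, many equal waiting times add up to a concentrated arrival time, which makes $\int\Phi^2$ large. We prevent this by moving waiting time onto sparse sets of states, one set for each scale. Throughout this section, $b\ge1/(4H)$ is fixed.

### 4.1 Nested sets of slow states

Consider the discrete walk that, from $x$, moves according to $P$ with probability $\gamma/(1+ub(x))$ and dies otherwise. Let $q_u(x,X)$ be its probability of reaching $X$, equal to 1 for $x\in X$. Outside $X$ we have $(L+ub)q_u=0$, and therefore $1-q_u=G^X[ub](1-\gamma+ub)\mathbf 1$. Since $1-\gamma\le4b$,

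$$u\,G^X[ub]\,b\mathbf 1\ \le\ 1-q_u(\cdot,X)\ \le\ (u+4)\,G^X[ub]\,b\mathbf 1. \tag{8}$$

Put $u_j=100^j$, and let $J$ be the least integer with $u_J\ge2H$. The selection below adapts the two-pass construction of the semi-kernels of Chvátal and Lovász [3], with hitting probabilities in place of arcs.

**Proposition 3** *(nested nets)*
There are sets $X_1\subseteq\dots\subseteq X_J=S$ such that, for each $j$:

(i) $q_{u_j}(s,X_j\setminus\{s\})\le2/3$ for all $s\in X_j$;

(ii) $q_{u_j}(x,X_j)\ge1/18$ for all $x\in S$;

(iii) $G^{X_j}[0]\,b\mathbf 1\le17/u_j$.

**Proof:** First, (ii) implies (iii). Indeed, by (8) the matrix $K=G^{X_j}[u_jb]\,u_jb$ has row sums at most $17/18$, and $G^{X_j}[0]\,u_jb=\sum_{k\ge1}K^k$.

For $j=J$, (ii) is trivial and (i) follows from $u_Jb\ge1/2$. Now suppose that $X_{j+1}$ is given, and write $q=q_{u_j}$.

Scan $X_{j+1}$ in any order. Append a state to a list if its probability of reaching the current list is at most $1/3$. Then scan the list backwards. Keep a state if its probability of reaching the states already kept is at most $1/3$. Let $X_j$ be the set of kept states.

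For $s\in X_j$, every other kept state either precedes $s$ in the list or was kept before $s$. The union bound gives (i).

From any state, the walk reaches $X_{j+1}$ with probability at least $1-17(u_j+4)/u_{j+1}\ge1/2$, by (8) and (iii) for $j+1$. From $X_{j+1}$ it reaches the list with probability at least $1/3$. From the list it reaches $X_j$ with probability at least $1/3$. The strong Markov property gives (ii). □

### 4.2 The multiscale stepsizes

We now sweep $b$ onto each $X_j$, which is the balayage of potential theory [10]. Define

$$w_j=G^{X_j}[b]\,b\mathbf 1,\qquad b_j(s)=1_{s\in X_j}\big(b(s)+\gamma(Pw_j)(s)\big),\qquad t=\frac1{32J}\sum_{j=1}^Jb_j. \tag{9}$$

The clock $t$ is positive because $b_J=b$.

**Proposition 4** *(multiscale TD(0))*
The clock (9) satisfies $\mathcal E_{TD}(0,t)\lesssim\log(2H)\,\mathcal C(b)$.

**Proof:** Assume that $\mathcal C(b)$ is finite. Put $X_0=\emptyset$, $G_j=G^{X_j}[0]$ and $G_j^-=G^{X_j}[-t]$.

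*Two properties of the clock.* The function $w_j$ vanishes on $X_j$, and

$$(L+b)w_j=(b-b_j)\mathbf 1\quad\text{on all of }S. \tag{10}$$

Hence $G[b]b_j\mathbf 1=G[b]b\mathbf 1-w_j\le1$, and so

$$G[b]\,t\mathbf 1\le1/32. \tag{11}$$

Next let $s\in X_j\setminus X_{j-1}$ and $X=X_j\setminus\{s\}$. By (10), $w_j=G^X[b](b-b_j)\mathbf 1$. We evaluate this at $s$, and then use (8) and Proposition 3(i):

$$G^X[b](s,s)\,b_j(s)=\big(G^X[b]b\mathbf 1\big)(s)\ge\big(G^X[u_jb]b\mathbf 1\big)(s)\ge\frac1{3(u_j+4)}\ge\frac1{4u_j}.$$

Since $X_{j-1}\subseteq X$, it follows that

$$t(s)\,G_{j-1}(s,s)\ge\frac1{128Ju_j}. \tag{12}$$

*Norms of the Green matrices.* Let $1\le j<J$. Apply Proposition 1 with $X=X_j$, $v=\kappa=u_jb$, $a=1$ and $\rho=17/18$. It gives $\|G_j\|_2\lesssim\|G[u_jb]\|_2$.

The identity $G_j=G^{X_j}[b]+G_j\,b\,G^{X_j}[b]$, with (11) and Proposition 3(iii), gives $G_jt\mathbf 1\le1/16$. Apply Proposition 1 again, with $v=\kappa=t$, $a=2$ and $\rho=1/16$. We obtain

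$$\|G_j^-\|_2\lesssim\|G[u_jb]\|_2\qquad(1\le j<J). \tag{13}$$

For $j=0$, apply it with $X=\emptyset$, $v=b+t$, $\kappa=t$, $a=3$ and $\rho=1/32$. This gives $\|G[b-2t]\|_2\lesssim\|G[b]\|_2$. By convexity, $G[-t]\le\frac12(G[-b]+G[b-2t])$. Thus

$$\|G_0^-\|_2\lesssim\|G[-b]\|_2. \tag{14}$$

*The variance.* Let $t(y)\Phi_j(\tau)(x,y)$ be the transition function of the continuous-time walk killed on $X_j$. Then $\Phi=\Phi_0\ge\Phi_1\ge\dots\ge\Phi_J=0$. Summing over paths gives

$$\int_0^\infty\Phi_j\,d\tau=G_j,\qquad\int_0^\infty e^\tau\Phi_j\,d\tau=G_j^- .$$

In particular, (14) shows that all eigenvalues of $B$ have real part greater than 1, so (1) applies.

Let $p_\tau$ be the transition function of the walk killed on $X_{j-1}$, and let $s\in X_j\setminus X_{j-1}$. The measure $\nu=\int_0^\infty p_\sigma(s,\cdot)\,d\sigma$ satisfies $\nu p_\tau\le\nu$. Hence $\nu(s)p_\tau(s,y)\le\nu(y)$. Since $\nu(y)=t(y)G_{j-1}(s,y)$, inequality (12) gives

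$$\Phi_{j-1}(\tau)(s,y)\le128Ju_j\,G_{j-1}(s,y)\qquad\text{for all }\tau\text{ and }y.$$

The difference $\Phi_{j-1}-\Phi_j$ counts the trajectories that meet $X_j$ and avoid $X_{j-1}$. Condition on their first entrance into $X_j$, which occurs at $s$ with some probability $\eta(x,s)$. The strong Markov property gives $\sum_s\eta(x,s)G_{j-1}(s,y)\le G_{j-1}(x,y)$. Therefore

$$\Phi_{j-1}(\tau)-\Phi_j(\tau)\le128Ju_j\,G_{j-1}\le128Ju_j\,G_{j-1}^- .$$

Entry by entry,

$$\Phi^2=\sum_{j=1}^J(\Phi_{j-1}^2-\Phi_j^2)\le2\sum_{j=1}^J(\Phi_{j-1}-\Phi_j)\,\Phi_{j-1}.$$

Multiply by $e^\tau\mu(x)/\mu(y)$, integrate, and sum over $x$ and $y$. With (13) and (14), this gives

$$\mathcal E_{TD}(0,t)\le256J\sum_{j=1}^Ju_j\|G_{j-1}^-\|_2^2\lesssim J\Big(\|G[-b]\|_2^2+\sum_{j=1}^{J-1}u_j\|G[u_jb]\|_2^2\Big).$$

By monotonicity, the $j$-th term of the last sum is at most $2\int_{u_j/2}^{u_j}\|G[ub]\|_2^2\,du$. These intervals are disjoint, and $J\lesssim\log 2H$. □

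**Proposition 5** *(one update per transition)*
For every finite irreducible aperiodic chain and every $\lambda\in[0,1]$,

$$\inf_t\mathcal E_{TD}(0,t)\ \lesssim\ \log\frac2{1-\gamma}\,\cdot\,\log\frac2{1-\gamma\lambda}\,\cdot\,\inf_t\mathcal E_{TD}(\lambda,t).$$

Moreover, $\inf_b\mathcal C(b)\lesssim\inf_t\mathcal E_{TD}(0,t)\lesssim\log(2H)\inf_b\mathcal C(b)$.

**Proof:** Combine Propositions 2 and 4, taking $\lambda=0$ for the second statement. □

Minimizing the convex function $\mathcal C$ and applying (9) thus solves the global problem over λ and α for TD(λ), within a factor $O(\log^2 2H)$. The resulting algorithm has no trace.

## 5 A LOWER BOUND FOR ATD(λ)

We now show that the squared logarithm is necessary, even with the rank-one term of ATD(λ).

Let $\ell$ be the power of two with $H\le\ell<2H$, and let $m$ be the least even integer with $m\ge H^4$. Let $C$ be the permutation matrix of $m$ disjoint directed cycles of length $\ell$, so that $n_S=m\ell$. Define

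$$P=\gamma C+(1-\gamma)P^*,\qquad P'=\gamma I+(1-\gamma)P^*,$$

where all entries of $P^*$ equal $1/n_S$. Both chains have uniform μ, so the weighting of the norm plays no role. As in the simulations of [8], all transition probabilities are positive.

**Proposition 6** *(limits of ATD(λ))*
Let $H$ exceed a suitable absolute constant. On the chain $P$:

(i) $\mathcal E_{TD}(1,1)\le3n_SH$;

(ii) $\mathcal E_{ATD}(\lambda,t)\gtrsim n_SH\log^2H$ for every λ and every $t$;

(iii) $\mathcal E_{ATD}(\lambda,t)\gtrsim n_SH^{3/2}$ if $t$ is constant, or if the same pair $(\lambda,t)$ gives ATD(λ) a finite variance on $P'$.

**Proof:** (i) Here $B=I$, so $\mathcal E=\operatorname{tr}N=(2\operatorname{tr}L^{-1}-n_S)/(1-\gamma^2)$. The matrix $L^{-1}$ acts as $H$ on constants and as $(I-\gamma^2C)^{-1}$ on their orthogonal complement. Since $\gamma^{2\ell}\le e^{-2}$,

$$\operatorname{tr}L^{-1}\le H+\frac{n_S}{1-\gamma^{2\ell}}\le2n_S .$$

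(ii) In this part and the next, we may assume that $\mathcal E=\mathcal E_{ATD}(\lambda,t)\le n_SH^2$. Put $\Psi(u)=\hat\Phi(u)Z$. Since $Z^{-1}=I-\beta P^*$,

$$\Psi(u)^{-1}=L+uZ^{-1}t=F(u)-P^*\big(\gamma(1-\gamma)I+u\beta t\big),\qquad F(u)=I-\gamma^2C+ut .$$

The subtracted term has rank at most one. Suppose that $\|F(u)f\|\le\varepsilon\|f\|$ on a subspace of dimension $d$. Then $\Psi(u)^{-1}$ has at least $d-1$ singular values at most ε, so

$$\|\Psi(u)\|_2^2\ge(d-1)/\varepsilon^2. \tag{15}$$

*The clock is small on half of the cycles.* We first need a crude bound on $t$. The derivative of Ψ at 0 is $-L^{-1}Z^{-1}tL^{-1}$. Its norm is at most $\int\tau\|\Phi(\tau)Z\|_2\,d\tau\le\sqrt{2\mathcal E}$. Also $\|L\|\le2$, and the diagonal of $Z^{-1}t$ is at least $t/2$. Hence $t\le12H\sqrt{n_S}$.

For the $i$-th cycle, let $\theta_i$ be the least positive root of

$$\prod_{x\text{ in the cycle}}(1-\theta t(x))=\gamma^{2\ell}.$$

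The corresponding block of $F(-\theta_i)$ is singular, so it has a null vector $f_i$ supported on that cycle. All factors in the product are positive, and one is at most $\gamma^2$. Therefore $\theta_i\ge1/(12H^2\sqrt{n_S})$.

Suppose that more than $m/2$ cycles have $\theta_i\le1/4$. By the pigeonhole principle, two of them satisfy $0\le\log(\theta_{i'}/\theta_i)\le\delta$, where $\delta=\frac2m\log(3H^2\sqrt{n_S})$. Then

$$F(-\theta_i)f_i=0,\qquad F(-\theta_i)f_{i'}=(1-\theta_i/\theta_{i'})(I-\gamma^2C)f_{i'}.$$

Thus (15) applies at $u=-\theta_i$, with $d=2$ and $\varepsilon=2\delta$. Together with (2), it gives $1/(4\delta^2)\le2\mathcal E\le4mH^3$. This means $m\lesssim H^3\log^2H$, which is false for large $H$.

Let $S'$ be the union of the cycles with $\theta_i>1/4$. We have shown that $|S'|\ge n_S/2$. On each of these cycles,

$$\sum_xt(x)\le\frac{2\ell\log(1/\gamma)}{\theta_i}\le32. \tag{16}$$

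*Windows with small $\sum t^2$.* Let $x_1,\dots,x_k$ be consecutive states of a cycle, with $4\le k\le\ell$. Suppose that $\sum t(x_i)\le32$ and $\sum t(x_i)^2\le a^2$, where $a\le1/2$. Let $u=-1/2+\mathrm i\omega$ with $|\omega|\le1/a$. Define

$$c_1=1,\qquad c_{i+1}=\gamma^{-2}(1+ut(x_i))\,c_i .$$

For $t\le1/2$ we have $e^{-2t}\le|1+ut|^2\le e^{\omega^2t^2}$. Hence $e^{-32}\le|c_i|\le e^9$.

Put $\varphi_i=\min(i-1,k-i)$. Let $f(x_i)=\varphi_ic_i$, and let $f=0$ elsewhere. Then $F(u)f$ equals $\gamma^2c_{i+1}(\varphi_i-\varphi_{i+1})$ at $x_i$ for $i<k$, and vanishes at all other states. It follows that $\|F(u)f\|\lesssim\|f\|/k$.

For disjoint windows, these vectors have disjoint supports, and so do their images. If there are at least $n_S/(4k)$ disjoint windows of this kind, (15) gives

$$\|\Psi(-\tfrac12+\mathrm i\omega)\|_2^2\gtrsim n_Sk\qquad\text{for }|\omega|\le1/a. \tag{17}$$

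*Summing over scales.* Let $\psi(a)$ be the average of $\min(t^2/a^2,1)$ over $S'$. For $j\ge0$, choose $a_j$ with $\psi(a_j)=2^{-j-1}$. Since ψ is nonincreasing and $a^2\psi(a)$ is nondecreasing, $a_{j+1}\ge\sqrt2\,a_j$.

Summing two geometric series gives $\sum_j\min(t^2/a_j,a_j)\le7t$. We average this over $S'$ and use (16):

$$\sum_j2^{-j}a_j\le448/\ell. \tag{18}$$

Restrict $j$ to the range $2\le j\le\log_2\ell-10$, where (18) ensures $a_j\le1/2$. Cut the cycles of $S'$ into windows of length $2^j$. The sum of $\min(t^2/a_j^2,1)$ over a window has mean $1/2$. By Markov's inequality, at least half of the windows have $\sum t^2<a_j^2$. So (17) holds with $k=2^j$ and $a=a_j$.

The largest of several distinct powers of two is at least half their sum. Plancherel's identity, the Cauchy–Schwarz inequality and (18) therefore give

$$\mathcal E=\frac1{2\pi}\int_{\mathbb R}\|\Psi(-\tfrac12+\mathrm i\omega)\|_2^2\,d\omega\ \gtrsim\ n_S\sum_j\frac{2^j}{a_j}\ \ge\ n_S\,\frac{(\log_2\ell-11)^2}{\sum_j2^{-j}a_j}\ \gtrsim\ n_SH\log^2H .$$

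(iii) In both cases, $t\le32/\ell$ everywhere. For constant $t$, this follows from (16).

On $P'$, the matrix $ZL$ is symmetric and acts as $1-\gamma^2$ on functions of mean zero. Finite variance requires $ZL-t/2$ to be positive definite. Testing it on the difference of two state indicators gives $t(x)+t(y)<8/H\le16/\ell$.

We can now take the $m$ whole cycles as windows, with $k=\ell$ and $a=32/\sqrt H$. Integrating (17) gives $\mathcal E\gtrsim n_S\ell\sqrt H$. □

By Proposition 5 and part (i), TD(0) attains $O(n_SH\log^2H)$ on this chain. The symmetries of $P$ map any state to any other, yet every constant clock is worse by a factor $\Omega(\sqrt H/\log^2H)$.

Part (iii) also shows that Proposition 5 needs more information than μ. A rule that selects λ and α for ATD(λ) from γ and μ alone either has infinite variance on $P'$ or loses $\Omega(\sqrt H)$ on $P$.

## 6 CONCLUSION

We have measured the worst-case price of the constant update complexity of ATD(λ), for the criterion (1) and $\lambda\in[0,1]$. By Propositions 5 and 6, as $\gamma\to1$,

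$$\sup_P\ \frac{\inf_{\lambda,t}\mathcal E_{ATD}(\lambda,t)}{\inf_{\lambda,t}\mathcal E_{TD}(\lambda,t)}=\Theta\Big(\log^2\frac1{1-\gamma}\Big),$$

where the supremum is over all finite irreducible aperiodic chains. The same holds with TD(0) in the numerator. The aim of Garcia and Serre can therefore be met up to a squared logarithm, and no better in the worst case. Multiples of the stepsize that they retained can miss it by a factor $\Omega(\sqrt H)$.

Our results concern look-up tables, accumulating traces, the last iterate, stepsizes $\alpha(s)/n$ and noise of constant variance. They are asymptotic, and the constants have not been optimized. The stepsizes (9) are computed from $P$. We leave open whether they can be learned online at constant cost per transition, and whether the upper bound extends to noise whose variance depends on the state.
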